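# Newton-Type Complexity up to Logarithms for the hHPR Conjugate Gradient Method in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the hybrid hHPR conjugate gradient method of Wu, Zhu, and Yin is provably faster than the DHS and DPRP methods that motivated it. We consider functions of two variables with Lipschitz gradient and Hessian, and strong Wolfe–Powell steps that do not cross a steep ascent (a restriction that is automatic for convex functions). If the damping parameter satisfies γ ≥ 3 and the line search tolerance satisfies σ < 1/(γ+1), the unrestarted method obeys the global complexity bounds of the cubic-regularized Newton method up to logarithmic factors. For general nonconvex functions, the bound concerns a nearly stationary point close to the path of the iterates. For γ ≥ 3 the threshold is sharp: on planar quadratics with condition number κ, the worst-case time to halve the error has order log κ below it, √κ at it, and κ above it. DHS and DPRP can need order κ iterations for every σ > 0.

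## 1. Introduction

Let $f$ be a smooth function to be minimized, and write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1}$$

The strong Wolfe–Powell (SWP) rule accepts $\alpha_k>0$ when

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{2}$$

where $0<\delta<\sigma<1$ and $\delta<1/2$.

Let $\theta_k$ be the angle between $g_k$ and $g_{k-1}$, and let $\beta_k^{\rm HS}=g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$. Wu, Zhu, and Yin [1] combined this parameter with a damped version of the Wei–Yao–Liu parameter [2]. In the form used in (15) and (24) of [1], their choice is

$$\beta_k^{\rm hHPR}=\min\left\{|\beta_k^{\rm HS}|,\ \frac{\|g_k\|^2(1-\cos\theta_k)}{\|g_{k-1}\|^2+\gamma|g_k^Td_{k-1}|}\right\},\qquad\gamma>2.\tag{3}$$

They compared it with two parameters of Dai and Wen [3], in which $\mu>1$:

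$$\beta_k^{\rm DHS}=\frac{\|g_k\|^2(1-|\cos\theta_k|)}{d_{k-1}^Ty_{k-1}+\mu|g_k^Td_{k-1}|},\qquad
\beta_k^{\rm DPRP}=\frac{\|g_k\|^2(1-|\cos\theta_k|)}{\|g_{k-1}\|^2+\mu|g_k^Td_{k-1}|}.\tag{4}$$

The convergence theorem in [1], which follows Gilbert and Nocedal [4], gives $\liminf\|g_k\|=0$ and does not distinguish these methods. The experiments do. On the two-variable Rosenbrock problem, hHPR takes 79 iterations, against 584 and 858. We ask whether (3) has a provable advantage in a narrow valley, and how accurate the line search must be to keep it.

Fast convergence of CG methods is classically obtained locally, with restarts and exact searches [5]. Without restarts, convergence can be merely linear [6], and the Fletcher–Reeves method can stall in two variables [7]. Das Gupta et al. [8] found examples on which the Polak–Ribière–Polyak and Fletcher–Reeves methods with exact searches do no better than steepest descent. Kuruzov et al. [9] proved a lower bound of order $\kappa$ for the plane-search form of CG. Restart tests yield an $O(\varepsilon^{-2})$ nonconvex bound [10], and acceleration is obtained by inserting steps of another method [11]. We know of no earlier bound of Newton type for an unrestarted CG method with a fixed Wolfe tolerance, even in two variables.

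We prove such a bound for planar functions with Lipschitz gradient and Hessian, under condition (6) below on the steps. Put

$$\nu=1-(\gamma+1)\sigma,\qquad T(\kappa)=\log\kappa+\min\{\sqrt\kappa,\ 1/\nu\},\tag{5}$$

with $1/0=\infty$. If $\gamma\ge3$ and $\nu\ge0$, blocks of $O(T(\kappa))$ iterations give decrease estimates like those of single cubic-regularized Newton steps [12]. Here $\kappa$ is an effective condition number. For $2<\gamma<3$ we prove this only when $\sigma\le3/16$.

The parameters $\gamma=3$, $\sigma=0.1$ of [1] lie in the logarithmic regime. Those experiments used the weak Wolfe rule, so our theorem does not literally cover them. Our subject is the iteration (1)–(3), not the oracle complexity of the plane, for which special algorithms exist [13]. Tracking the ratio of two gradient components is a familiar device, used for example in [14].

Section 2 states the algorithm and its basic estimates. Section 3 proves the complexity bound. Section 4 gives the slow examples.

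## 2. The Algorithm

In addition to (2), we require

$$\nabla f(x_k+\alpha d_k)^Td_k\le\sigma|g_k^Td_k|\qquad(0\le\alpha\le\alpha_k).\tag{6}$$

For convex $f$, this follows from (2). For any $f$ bounded below, the first step at which the slope reaches $\sigma g_k^Td_k$ satisfies both (2) and (6).

> **Algorithm 1.** Choose $x_1$ and set $d_1=-g_1$. While $g_k\ne0$, take any stepsize satisfying (2) and (6), and update by (1) and (3). If $g_k=0$, all later iterates equal $x_k$.

We usually drop the index $k$ and mark the index $k+1$ by a prime. From now on $\theta$ is the angle between $g$ and $g'$. Define

$$N=\|g\|^2,\quad \rho=-\frac{g^Td}{N},\quad b=-\frac{g'^Td}{N},\quad t=\beta'\frac{N}{N'},\quad \tau=\sin^2\frac\theta2,\quad u=1-\tau.$$

Then

$$|b|\le\sigma\rho,\qquad \rho'=1+tb,\qquad 0\le t\le\frac{2\tau}{1+\gamma|b|}.\tag{7}$$

The last inequality is an equality when the second entry of (3) is the minimum.

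**Assumption 1.** $\sigma\le1/(\gamma+1)$, and either $\gamma\ge3$ or $\sigma\le3/16$.

**Lemma 1.** *Under Assumption 1, every step has $2/3\le\rho\le4/3$ and $|b|\le\rho/4\le1/3$.*

*Proof.* We have $\sigma\le1/4$ and $\rho_1=1$. Suppose $0<\rho\le4/3$. By (7), $|\rho'-1|\le2|b|/(1+\gamma|b|)$. If $\gamma\ge3$, this is at most $8/(7\gamma+3)\le1/3$. If $\sigma\le3/16$, it is at most $2/(4+\gamma)\le1/3$. □

In an orthonormal frame of $\mathbb R^2$, write $-g=(\xi,\zeta)$ and $d=(p,w)$, and set

$$C=\frac{\xi^2}N,\quad S=\frac{\zeta^2}N,\quad z=\Big|\frac\zeta\xi\Big|,\quad P=\frac{\xi p}N,\quad Q=\frac{\zeta w}N.$$

Thus $C+S=1$ and $P+Q=\rho$. The first axis will run along the valley.

When $\xi,\xi',\zeta\neq0$, define $e$ and $R$ by $\xi'=(1-e)\xi$ and $\zeta'/\xi'=-R\zeta/\xi$, and put $\tilde b=b/(1-e)$. For any method of the form (1), substitution gives

$$z'=|R|z,\qquad RQ=P-\tilde b,\qquad P'=C'+t(1-e)P,\qquad Q'=S'-t(1-e)RQ.\tag{8}$$

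We call a step with $e<1$ and $R>0$ a *crossing*.

## 3. Convergence

**Assumption 2.** $f\in C^2(\mathbb R^2)$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is Lipschitz continuous with constant $H\ge0$.

The next lemma uses only the recurrence. It limits the time for which the slope along a valley can remain nearly constant.

**Lemma 2.** *Let Assumption 1 hold, and let $K_0\ge1$ and $\kappa\ge2$. Consider consecutive steps, each carrying a number $\eta>0$, with $\sum\eta\le\eta_0$. Suppose that in one fixed frame each step satisfies:*

- *(a) $|e|\le K_0\eta$;*
- *(b) $0<Q\le K_0$;*
- *(c) $1/S\le K_0\kappa$ and $1/C\le K_0\kappa\eta$;*
- *(d) if the step is a crossing, then $t=2\tau/(1+\gamma|b|)$.*

*If $\eta_0$ is sufficiently small, the number of steps is $O(T(\kappa))$. The bound on $\eta_0$ and the implied constant depend only on $K_0$.*

*Proof.* Ignore the last step. By (c), $|\log z|=O(\log\kappa)$ throughout. Define

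$$E=\frac73\cdot\frac{P}{1+\rho}.$$

By Lemma 1, $E\ge P$ when $P\ge0$, and $\frac73\rho/(1+\rho)\in[\frac{14}{15},\frac43]$.

Consider a crossing with $P\ge0$, and put $h=R/(1+R)$. By (8), $P=h\rho+(1-h)\tilde b$. Since $|b|\le\rho/4$,

$$\tfrac7{30}(5h-1)-O(\eta)\le E\le h+\tfrac13+O(\eta).\tag{9}$$

By (d) and (7),

$$\frac t{1+\rho'}=\frac{\tau}{1+\gamma|b|+\tau b}\ge\frac{\tau}{1+(1-\nu)\rho}\ge\frac{(1+2\nu/5)\,\tau}{1+\rho}.$$

Hence

$$E'\ge C'+(1+2\nu/5)\,\tau E-O(\eta).\tag{10}$$

This inequality is the origin of the threshold. For a crossing we also write $z=\tan\omega$ and $z'=\tan\omega'$ with acute angles. Then $\theta=\omega+\omega'$. Put $m=\theta/2$ and $\psi=(\omega'-\omega)/2$.

*Step 1: $E$ reaches $0.345$.* Whenever $E<0.345$, the ratio $z$ contracts by a fixed factor:

- If $P<0$, then $|R|\le1-(\rho-|\tilde b|)/Q\le1-1/(3K_0)$.
- If $P\ge0$ and $R\le0$, then $|R|=(\tilde b-P)/(\rho-P)\le1/3$.
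- If $P\ge0$ and $R>0$, then (9) gives $R<0.99$.

So $E\ge0.345$ occurs within $O(\log\kappa)$ steps. By (8), $P\ge C$ at all later indices. Repeating the argument, after $O(\log\kappa)$ further steps we have both $E\ge0.345$ and $P\ge C$.

*Step 2: from then on, $E\ge0.34$ and every step is a crossing.* If $R\le0$, then $P\le\tilde b$, and so $E\le1/3+O(\eta)$. Thus $E\ge0.34$ forces a crossing. We claim that then

$$E'\ge\min\{E,0.36\}-O(\eta).\tag{11}$$

If $R\le1$, then $C'\ge u$. If $R\ge1$, convexity of the cotangent gives $\cot m\le\frac12(1+R)\cot\omega'$. Since $\sin m\le\sin\omega'$, this yields $C'\ge4u/(1+R)^2$. Therefore $C'\ge0.36u$ whenever $R\le7/3$, and (11) follows from (10).

If $R>7/3$, then $E\ge0.58$ by (9). Since $\sqrt S\ge1-C\ge1-E$, we get $E(1+\sqrt S)\ge0.82$. Moreover,

$$2\tau=1-\sqrt{CC'}+\sqrt{SS'}\ge(1+\sqrt S)(1-\sqrt{C'}).$$

So $C'+\tau E\ge C'+0.41(1-\sqrt{C'})>0.36$, which proves (11).

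The errors in (11) sum to $O(\eta_0)$, and Step 2 follows by induction. After the first of these crossings, (8) also gives $Q\le S$.

*Step 3: a potential increases.* Put $\hat E=\min\{E,1\}$ and $\Phi=\hat E-\frac58C$. We show that

$$\Phi'-\Phi\ge\begin{cases}(C+\nu)/64-O(\eta),&E\le7/8,\\-O(\eta),&E>7/8.\end{cases}\tag{12}$$

We use the identities

$$\frac{C+C'}2=u-\cos\theta\sin^2\psi,\qquad C-C'=\sin\theta\sin2\psi,\qquad h=\frac12+\frac{\sin2\psi}{2\sin\theta}.\tag{13}$$

Suppose first that $E'\ge1$. If $\psi\ge0$, then $\Phi'-\Phi\ge1-\hat E$. If $\psi<0$, then (9) and (13) give $E\le\frac56-\frac12(C'-C)+O(\eta)$, so $\Phi'-\Phi\ge\frac1{24}-O(\eta)$. Both estimates imply (12).

Now suppose that $E'<1$. By (10) and $\hat E\ge0.34$,

$$\Phi'-\Phi\ge J-u\hat E+\frac{\nu\tau}8-O(\eta),\qquad J=\frac{5C+3C'}8.$$

Consider $\psi\ge0$. By (13),

$$J-u=\sin\psi\,\big(\tfrac14\sin\theta\cos\psi-\cos\theta\sin\psi\big).$$

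This is nonnegative if $\cos\theta\le0$. To treat $\cos\theta>0$, note that $P\ge C$ and $Q\le S$ give

$$zz'=\frac{(P-\tilde b)S}{QC}\ge1-\frac{\tilde b}C,\qquad\cos\theta=\sqrt{CC'}\,(1-zz')\le|\tilde b|\le\tfrac13+O(\eta).$$

As $\tan\psi\le\tan m=\sin\theta/(1+\cos\theta)$, we obtain $J-u\ge-O(\eta)$. In either case, $J-u\hat E\ge(1-\hat E)u-O(\eta)$.

Consider $\psi<0$. By (9) and (13),

$$J-u\hat E\ge\frac u6+\sin|\psi|\Big(\frac u2\cot m\cos\psi-\cos\theta\sin|\psi|\Big)-O(\eta).$$

Since $|\psi|\le m$, the bracket is at least $\sin|\psi|\,(5u^2-6u+2)/(2\tau)\ge0$.

Thus $\Phi'-\Phi\ge-O(\eta)$ always, and $\Phi'-\Phi\ge(u+\nu\tau)/8-O(\eta)$ when $E\le7/8$. Finally, $u+\nu\tau\ge\max\{u,\nu\}$, and $u\ge C/4$ by concavity of the cosine. This proves (12).

*Step 4: counting.* Let $n_1$ of the remaining steps have $E\le7/8$, and let $n_2$ have $E>7/8$. Since $\Phi$ is bounded, the sum of $C+\nu$ over the former is $O(1)$. Hence $\nu n_1=O(1)$. Summing over the same steps and using (c),

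$$n_1^2\le\Big(\sum C\Big)\Big(\sum 1/C\Big)=O(\kappa).$$

By (9), the former steps have $R\ge1/200$ and the latter have $R\ge1.1$. The bound on $|\log z|$ then gives $n_2=O(n_1+\log\kappa)$. □

We next show that slow progress forces the hypotheses of Lemma 2, without any convexity. The *path* of a sequence of iterates is the polygon joining them.

**Lemma 3.** *There is an absolute constant $K_0$ such that the following holds for all sufficiently small $\eta_0$. Let Assumptions 1 and 2 hold with $H\le1$ and $L\le\kappa$. Consider consecutive steps from $x_k$ that decrease $f$ by less than $2\delta\eta_0/3$ in total. Suppose that $\|\nabla f(x)\|\ge1$ whenever $x$ is within distance $1$ of their path and $|f(x)-f(x_k)|\le1$. Put $\eta=\alpha N$. Then $\sum\eta\le\eta_0$, and (a)–(d) hold in some frame once the first three steps and the last step are removed.*

*Proof.* By (2) and Lemma 1, $\sum\eta\le\eta_0$. By (6), $f$ rises by at most $\eta/3$ along any part of a step. So $|f-f(x_k)|\le\eta_0$ and $\|\nabla f\|\ge1$ on the whole path.

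*Step 1: the steps are short.* Let $V=\|d\|/N$, so that $V'\le1+tV$. If $V\le4$, then $V'\le9$.

Suppose $V>4$, and let $\varphi$ be the restriction of $f$ to the step, parametrized by arclength. At both ends, $|\dot\varphi|\le\rho/V\le1/3$.

If $g$ and $g'$ pointed to opposite sides of the step, the gradient would be parallel to $d$ at some intermediate point. There $|\dot\varphi|\ge1$, and (6) forces $\dot\varphi\le-1$. At the resulting interior minimum of $\dot\varphi$ we have $\ddot\varphi=0$. Since $H\le1$, it follows that $\dot\varphi\le-1/2$ on an interval of length 2, which must lie inside the step. Then $f$ decreases by at least $1-\eta/3$, a contradiction.

So $g$ and $g'$ point to the same side, and

$$\theta\le\arcsin\frac4{3V}+\arcsin\frac1{3V}\le\frac2V.$$

Since $t\le\theta^2/2$, we again get $V'\le9$.

Remove the first step. Every remaining step has $V\le9$ and length at most $9\eta$. Choose a frame in which the Hessian at the first remaining point is $A=\operatorname{diag}(\lambda_1,\lambda_2)$. On the remaining path, $\|\nabla^2f-A\|\le9\eta_0$.

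*Step 2: one axis is shallow.* Call axis $i$ *shallow at $x$* if

$$|\partial_if(x)|\ge\tfrac12\quad\text{and}\quad|\lambda_i|\le8(\partial_if(x))^2.$$

Some axis is shallow at every point $x$ of the remaining path. Otherwise, put $v_i=-\partial_if(x)/\lambda_i$ when $|\partial_if(x)|\ge1/2$, and $v_i=0$ when not. Then $|v_i|\le1/4$ and $|v_i\,\partial_if(x)|\le1/8$. Taylor's formula gives $\|\nabla f(x+v)\|<1$ and $|f(x+v)-f(x)|<1/2$, contrary to the hypothesis.

*Step 3: $P'$ and $Q'$ are bounded.* For $0\le s\le1$, define

$$P(s)=-\partial_1f(x+s\alpha d)\,p/N,\qquad Q(s)=-\partial_2f(x+s\alpha d)\,w/N.$$

Put $X=P(1)$ and $Y=Q(1)$. Then $X+Y=b$ and $P'=C'+tX$. With $\Lambda_1=\eta\lambda_1p^2/N^2$ and $\Lambda_2=\eta\lambda_2w^2/N^2$, Step 1 gives

$$P(s)=P-s\Lambda_1+O(\eta),\quad Q(s)=Q-s\Lambda_2+O(\eta),\quad\Lambda_1+\Lambda_2=\rho-b+O(\eta).\tag{14}$$

In particular, $P(s)+Q(s)=O(1)$. By Step 2, for each $s$ either $|\Lambda_1|\le8\eta P(s)^2$ or $|\Lambda_2|\le8\eta Q(s)^2$. In both cases,

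$$|X-P|=O(1+P(s)^2).$$

If $XP\le0$, choose $s$ with $P(s)=0$ to get $X=O(1)$. If $XP>0$, choose $s=0$ to get $|X|=O(1+P^2)$. This bounds $X$ unless both $|X|$ and $|P|$ exceed 3.

In that last case $YQ>0$ as well, so $g$ and $g'$ lie in the same quadrant, and

$$\frac{z'}z=\frac{1-b/X}{1-\rho/P}.$$

Hence $\theta=O(1/|X|+1/|P|)$ and $t|X|=O(1/|X|+|X|/P^2)=O(1)$. In every case, $P'$ and $Q'$ are $O(1)$.

*Step 4: the shallow component hardly changes.* Remove one more step, so that $P,Q=O(1)$. Label the axes so that the first is shallow at the first remaining point. While $|\xi|$ is at least half its value at that point,

$$e=\eta P\lambda_1/\xi^2+O(\eta)=O(\eta).$$

Since $\sum\eta$ is small, this holds throughout, which proves (a).

Now $\Lambda_1=\eta\lambda_1P^2/\xi^2=O(\eta)$, so $\Lambda_2\asymp1$ by (14). In particular, $\lambda_2>0$. Write $g'-g=y=(y^{(1)},y^{(2)})$. Since $y^{(1)}=e\xi$ and $d^Ty=(\rho-b)N$,

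$$|w|\asymp\frac N{\sqrt{\lambda_2\eta}},\qquad wy^{(2)}=(\rho-b-eP)N>0,\qquad|y^{(2)}|\asymp\sqrt{\lambda_2\eta}.\tag{15}$$

*Step 5: the use of the HS entry.* For two consecutive remaining steps, (15) gives $|w'y^{(2)}|\asymp N'\sqrt{\eta/\eta'}$. Both $p'y^{(1)}$ and $\xi'y^{(1)}$ are $O(\eta N')$, and hence are $O(\eta_0)|w'y^{(2)}|$. In particular, $d'^Ty\ne0$.

Write $\beta^{\rm HS}=g'^Ty/d^Ty$. Since $d'^Ty=(\beta'-\beta^{\rm HS})d^Ty$ and $|\beta'|\le|\beta^{\rm HS}|$, we have $\beta^{\rm HS}\ne0$ and

$$p'y^{(1)}+w'y^{(2)}=\chi\,\big(\xi'y^{(1)}+\zeta'y^{(2)}\big),\qquad\chi=1-\beta'/\beta^{\rm HS}\in(0,2].$$

Therefore $w'=(1+O(\eta_0))\chi\zeta'$. This gives $0<Q'\le3$, which is (b).

It also gives $|\zeta'|\ge|w'|/3$. By (15) and $\lambda_2\le\kappa$, we get $N'/S'=O(\kappa\eta')$. Since $N'\ge\xi'^2\ge1/16$, both bounds in (c) follow.

Finally, $\zeta'y^{(2)}$ dominates $\xi'y^{(1)}$, so $\beta^{\rm HS}$ has the sign of $-\zeta'w$. At a crossing with $Q>0$ it is positive. Then $\chi\ne0$ means $\beta'\ne|\beta^{\rm HS}|$, which proves (d). □

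The two lemmas give the main result.

**Theorem 1.** *There are absolute constants $c,K>0$ with the following property. Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by Algorithm 1. Let $\varepsilon,W>0$ satisfy $HW^2\le\varepsilon^3$, and put*

$$\kappa=2+LW/\varepsilon^2,\qquad n=\lceil K\,T(\kappa)\rceil.$$

*Then for every $k$, either*

$$f(x_{k+n})\le f(x_k)-c\,\delta W,$$

*or some point $x$ within distance $W/\varepsilon$ of the path from $x_k$ to $x_{k+n}$ satisfies $|f(x)-f(x_k)|\le W$ and $\|\nabla f(x)\|<\varepsilon$.*

*Proof.* Replace $f(x)$ by $f(Wx/\varepsilon)/W$. This preserves the algorithm and reduces the claim to $\varepsilon=W=1$, $H\le1$, and $L\le\kappa$. Take $K_0$ from Lemma 3, fix $\eta_0$ small enough for both lemmas, and put $c=2\eta_0/3$. If both alternatives fail, the lemmas give $n=O(T(\kappa))$ with an absolute constant. This is false for large $K$. □

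**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose $f^*=\inf f$ is finite, and put $\Delta=f(x_1)-f^*$ and $\Omega=\{f\le f^*+2\Delta\}$. In (ii) and (iii), let $0<\epsilon\le\Delta/2$. The implied constants depend only on $\delta$.*

*(i) If $H>0$, the path passes within $\sqrt{\varepsilon/H}$ of a point with $\|\nabla f\|<\varepsilon$ in*

$$O\Big(\big(1+\Delta\sqrt H\,\varepsilon^{-3/2}\big)\,T\big(2+L/\sqrt{H\varepsilon}\big)\Big)\ \text{iterations.}$$

*(ii) If $\|\nabla f\|^2\ge2\ell(f-f^*)$ on $\Omega$ for some $\ell>0$, then $f(x_k)-f^*\le\epsilon$ after*

$$O\Big(\big(\log(\Delta/\epsilon)+\sqrt H\,\Delta^{1/4}\ell^{-3/4}\big)\,T(2+L/\ell)\Big)\ \text{iterations.}$$

*(iii) If $f$ is convex and $\Omega$ lies within distance $D$ of a minimizer, then $f(x_k)-f^*\le\epsilon$ after*

$$O\Big(\big(\log(\Delta/\epsilon)+\sqrt{HD^3/\epsilon}\,\big)\,T(2+2LD^2/\epsilon)\Big)\ \text{iterations.}$$

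*Proof.* For (i), apply Theorem 1 repeatedly with $W=\sqrt{\varepsilon^3/H}$.

For the other parts, let $\phi$ be the current gap $f(x_k)-f^*$. Take $\varepsilon=\sqrt{\ell\phi}$ in (ii) and $\varepsilon=\phi/(2D)$ in (iii). Put $W=\min\{\phi/2,\sqrt{\varepsilon^3/H}\}$. The second alternative of Theorem 1 is then impossible, so $O(\phi/W)$ blocks halve the gap. Summing over the halvings gives the bounds. □

For fixed $\nu>0$, the constant $L$ enters only through a logarithm, and the powers are those obtained in [12] with second derivatives. For $\nu=0$, part (i) gives $O(\varepsilon^{-7/4})$.

As an example, take the Rosenbrock function $M(x^{(2)}-(x^{(1)})^2)^2+(1-x^{(1)})^2$ with $M\ge2$ and $f(x_1)\le25$. On $\Omega$, the Jacobian of its two residuals has a uniformly bounded inverse, so $\ell\asymp1$. After $f$ is blended into a large constant outside a fixed disc, $L,H=O(M)$. For fixed $\nu>0$, part (ii) gives $O\big((\sqrt M+\log(1/\epsilon))\log M\big)$ iterations when $\epsilon<1$.

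## 4. Worst-Case Examples

This section shows that the order of $T$ cannot be improved, and that the bound fails above the threshold and for the parameters (4). Let $\sigma_*=1/(\gamma+1)$. Assumption 1 is not needed here.

**Theorem 2.** *Let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1/\kappa,1)$. In each case below there is $c>0$, depending only on the parameters of the method and the line search, such that for all large $\kappa$ some run of (1)–(2) has $f(x_n)>f(x_1)/2$, where*

- *(i) $n\ge c\log\kappa$, for hHPR with any $\sigma$;*
- *(ii) $n\ge c\sqrt\kappa$, for hHPR with $\sigma=\sigma_*$;*
- *(iii) $n\ge c\kappa$, for hHPR with $\sigma>\sigma_*$;*
- *(iv) $n\ge c\kappa$, for DHS and for DPRP with any $\sigma$.*

*Proof.* Choosing the step amounts to choosing $b$, since $\alpha=(\rho-b)N/d^TAd$. The decrease is $\alpha N(\rho+b)/2$. So (2) holds if $|b|\le\sigma\rho$ and $b\ge-(1-2\delta)\rho$. When $\xi\zeta\ne0$,

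$$e=\frac{(\rho-b)P}{P^2+\kappa Q^2/z^2}.\tag{16}$$

As $2f=\kappa\xi^2(1+z^2/\kappa)$, it suffices to find runs of the stated lengths with $z_1^2\le\kappa/4$ and $\sum|e|\le1/10$.

*(i)* Take $z_1=\sqrt\kappa/2$ and always choose $b=\sigma\rho$. Then $1\le\rho\le2$. Suppose that $0\le P\le2C$, as is true initially, and that $z$ exceeds a large constant. Then $0\le e=O(1/\kappa)$ and $R=-\sigma+O(C+1/\kappa)$. The angle $\theta$ is small, so $t\le1/2$ and $P'\le C'+C\le2C'$. These conditions therefore persist for $c\log\kappa$ steps.

*Preparation for (ii) and (iii).* Up to errors $O(z^{-2}+z^2/\kappa)$, a step with $b\ge0$ obeys

$$t=\frac2{1+\gamma b},\qquad P'=tP,\qquad\rho'=1+tb,\qquad R=\frac{P-b}{\rho-P}.\tag{17}$$

This holds uniformly on compact subsets of the region $b<P<\rho$, $t(P-b)<1$. Indeed, the HS entry corresponds in the limit to $t=1/(P-b)$, so it is inactive there. For $F=P/(1+\rho)$, the exact recurrence gives

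$$F'=(1-e)F\,\frac{1+\rho}{1+(\gamma+1)b}+O(z^{-2}).\tag{18}$$

Put $F_*=(\gamma+2)/(4\gamma+2)$ and $\rho_*=1+1/\gamma$. A *reference orbit* is an orbit of (17) with $b=\sigma_*\rho$, started from $F=F_*$ and $\rho\in[1,\rho_*]$. On it, $F$ is constant and

$$\rho'=\Psi(\rho):=1+\frac{2\rho}{\gamma+1+\gamma\rho}.$$

The map $\Psi$ is increasing, contracts $[1,\infty)$ with ratio at most $1/4$, and fixes $\rho_*$.

We have $\sigma_*\rho<F_*(1+\rho)<\rho$ on $[1,\rho_*]$, and $t(P-b)<1$ is equivalent to $P'<\rho'$. So the reference orbits stay in a compact part of the region above. Since $R=1$ at $\rho_*$, they satisfy $\sum|\log R|\le\log B$ for some $B=B(\gamma)$.

Start the method with $z_1=1/Z$, where $Z$ is large and $Z^2/\kappa$ is small. For fixed $b\in(0,\sigma_*)$, the first step has $\cos\theta\to0$ and $z_2/Z\to1-b$. The two entries of (3) give the limits $1/(1-b)$ and $1/(1+\gamma b)$ for $t$, so the second is active. Thus

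$$F_2\to\frac1{2+(2\gamma+1)b}.$$

This limit equals $F_*$ at $b=2(\gamma-1)/((\gamma+2)(2\gamma+1))\in(0,\sigma_*)$. By the intermediate value theorem, an admissible first step gives exactly $F_2=F_*$, with $\rho_2\in[1,\rho_*]$ and $z_2\in[Z/2,Z]$.

*(ii)* Take $Z=M\kappa^{1/4}$ and put $a=Z^2/\kappa$. Near a reference orbit, while $Z/(4B)\le z\le2BZ$, we have $e\asymp a$ by (16), and $z^{-2}=O(a/M^4)$. Fix $M$ large.

By (18), the choice $b=\sigma_*\rho$ gives $F'<F$. Decreasing $b$ by a suitable constant multiple of $a$ gives $F'>F$. Hence an admissible $b=\sigma_*\rho-O(a)$ keeps $F=F_*$.

Then $\rho'=\Psi(\rho)+O(a)$. So $\rho$ and $\log R$ remain within $O(a)$ of their values on the reference orbit from $\rho_2$. For a small multiple of $1/a\asymp\sqrt\kappa$ steps, $z$ stays in its range and $\sum|e|\le1/10$.

*(iii)* Fix a small $\vartheta>0$. In (17), choose $b$ so that $F'=F_*\pm\vartheta$. If $|F-F_*|\le2\vartheta$, this gives $b=\sigma_*\rho+O(\vartheta)<\sigma\rho$ and $\rho'=\Psi(\rho)+O(\vartheta)$. For a suitable $K_1=K_1(\gamma)$, both choices map the box

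$$U=\{|F-F_*|\le2\vartheta,\ |\rho-\rho_*|\le K_1\vartheta\}$$

into its interior. Every reference orbit enters that interior in a bounded number of steps.

If one sign is kept, then $\rho\to\rho_*$ and $R\to R_\pm$, where $R_-<1<R_+$. So there is a block length for which, uniformly on $U$, a block with sign $+$ multiplies $z$ by more than 2, and a block with sign $-$ multiplies it by less than $1/2$.

Fix $Z$ large and then take $\kappa$ large. The same statements hold for the true iteration while $z$ is within a fixed factor of $Z$. Begin each block with sign $+$ if $z<Z$, and with sign $-$ otherwise. Then $z\asymp Z$ forever, and $e=O(1/\kappa)$ at every step.

*(iv)* For DPRP and DHS, respectively,

$$t=\frac{1-|\cos\theta|}{1+\mu|b|},\qquad t=\frac{1-|\cos\theta|}{\rho-b+\mu|b|}.$$

Let $t_s$ be $1/(1+\mu s)$ or $1/(1+(\mu-1)s)$ accordingly. Fix $s\in(0,\sigma)$ so small that

$$\Gamma=\frac{(1-s)t_s}{1-(1-s)t_s}>\frac2\sigma.$$

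First put $1/\kappa=0$ in the recurrence for $(g,d)$, so that $\xi$ is constant, and normalize $\xi=1$. Start in the compact set

$$U=\{z=Z,\ |P|\le\vartheta,\ |Q-1|\le\vartheta\}.$$

Below, $\approx$ allows a relative error $O(\vartheta)+o(1)$, and limits are taken as $Z\to\infty$. Take four steps.

1. Choose $\zeta'=0$, that is, $b=P$. Then $t\approx1$, $p'=\rho'\approx1$, and $|w'|=tQ/Z\approx1/Z$.
2. Choose $b=s\rho$. Then $z'=(1-s)p/|w|\approx(1-s)Z$ and $t\approx t_s$. Hence $P'\approx t_s$ and $Q'\approx1-(1-s)t_s$.
3. Choose $b=0$. Then $z'\approx\Gamma Z$ and $|\cos\theta|\to1$. Hence $t\to0$, $P'\to0$, and $Q'\to1$.
4. Choose $R=-Z/z$, so that $z'=Z$ and $b\approx1/\Gamma$. Again $t\to0$, $P'\to0$, and $Q'\to1$.

For small $\vartheta$ and large $Z$, these steps satisfy (2) strictly. They return the state to $U$ with strict inequalities for $P$ and $Q$.

By continuity and compactness, the same holds for all large $\kappa$, if we prescribe $\zeta'=0$ in the first step and $R$ in the fourth, and renormalize $\xi$ after each cycle. Each step has $e=O(1/\kappa)$. The start $z_1=Z$, $d_1=-g_1$ lies in $U$, so the cycle can be repeated forever. □

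The order in (iii) is exact. On this quadratic, $|\beta_k|\le|\beta_k^{\rm HS}|$ gives $\|d+g\|_A\le\|g\|_A$, so $d^TAd\le4N$. Since $\rho\ge1-2/\gamma$ by (7), every hHPR step decreases $f$ by

$$\frac{(\rho^2-b^2)N^2}{2\,d^TAd}\ge\frac{(1-\sigma^2)(1-2/\gamma)^2}{4\kappa}\,f.$$

Together with Corollary 1(ii) for $H=0$, this determines the worst-case number of iterations that halve the error on planar quadratics, for fixed parameters with $\gamma\ge3$.

| Method | Tolerance | Iterations |
|---|---|---|
| hHPR | $\sigma<1/(\gamma+1)$ | $\Theta(\log\kappa)$ |
| hHPR | $\sigma=1/(\gamma+1)$ | $\Theta(\sqrt\kappa)$ |
| hHPR | $\sigma>1/(\gamma+1)$ | $\Theta(\kappa)$ |
| DHS, DPRP | any $\sigma>0$ | $\Omega(\kappa)$ |

The separation also holds for the measure in Corollary 1(i). Normalize $f(x_1)=1$ and take $\kappa=\varepsilon^{-2}$. The runs in (iii) and (iv) keep $|\xi|\ge1.1\varepsilon$. They therefore stay at distance at least 1 from every point with $\|\nabla f\|<\varepsilon$ for order $\varepsilon^{-2}$ iterations.

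We do not settle the range $2<\gamma<3$, $3/16<\sigma\le1/(\gamma+1)$, and we claim no upper bound for general functions of three or more variables.
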